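\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\W}{\mathbb W}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Busy period, first loss and number of customers in a finite-buffer
queue with arbitrarily distributed service batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Running head:} Finite-buffer queue with arbitrary service batches
\\{\bf Mathematics subject classification:} 60K25; 60G40; 60K20

\begin{abstract}
The two-sided exit problem is solved for the difference of a non-decreasing
integer-valued Markov additive input and an independent compound renewal
process whose jumps $\delta$ have an arbitrary law on the positive integers.
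The process reflected in its supremum is treated as well. The answers are
finite expressions in resolvent sequences, which come from a product of
recursively defined $2\times2$ matrices. The entries are numbers for compound
Poisson input, matrices for batch Markovian input, and kernels in general.
As an application we find the Laplace transforms of the busy period, of the time
of the first loss and of the distribution of the number of customers in the
corresponding finite-buffer queue. This removes the assumption that $\delta$ is
geometric from the transform formulae of Kadankov, Kadankova and Veraverbeke for
${\rm M^{\varkappa}|G^{\delta}|1|B}$. For compound Poisson input we also show
that the product form of their busy-period formula holds only for geometric
$\delta$, and that a finite sum of such products requires $\delta$ to have a
rational generating function.
\end{abstract}

\section*{Introduction}

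In many transmission and production systems, work arrives in groups, waits in a
buffer of limited size and is cleared in groups. One wants to know how long the
server stays busy, when the buffer first overflows, and how full it is at a given
time. We study these questions for a single server with $B+1$ places and
partial rejection. A service lasts a random time $\eta$, and at its end up to
$\delta$ customers leave. The variables $\eta$ and $\delta$ are independent.

During a busy period the number of customers is the difference of the input and
a compound renewal process, reflected at the top of the buffer. Kadankov,
Kadankova and Veraverbeke \cite{KKV} used this description for compound Poisson
input. They expressed the transforms of all three characteristics through one
resolvent sequence, assuming that $\delta$ is geometric. The assumption is
essential to their method: it makes the overshoot of a lower level independent of
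the past, and it leaves one root of the characteristic equation in the unit disc.
It excludes even a server that takes two customers at a time.

Our main result gives the three transforms for \emph{every} law of $\delta$,
with no moment conditions (Corollaries \ref{cbusy} and \ref{closs},
Theorem \ref{tnum}). The root is replaced by a sequence of $2\times2$ matrices
$C_0,C_1,\dots$ which does not depend on $B$. For instance, with compound Poisson
input and $\tilde f=\E e^{-s\eta}$, a busy period that opens with a full buffer
and a new service has the transform
$$
 \frac{\tilde f\,(\Sigma-\Sigma^*)}{\Sigma-\tilde f\,\Sigma^*},\qquad
 \binom{\Sigma}{\Sigma^*}=C_0^{-1}C_1^{-1}\cdots C_B^{-1}\binom10 .
$$
We go beyond \cite{KKV} in three further respects.
\begin{itemize}
\item The input may be any non-decreasing integer-valued Markov additive
process, such as a batch Markovian arrival process (BMAP) or a batch renewal
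process.
\item The busy period is found jointly with the number of customers lost in it
and the unused capacity of its last service.
\item For compound Poisson input we determine when the resolvent sequence can be
chosen independent of $B$. In \cite{KKV} the busy-period transform is a function
of the free space times a function of $B$. By Theorem \ref{trat}, the least
number of such products needed equals the degree of the rational function
$\E z^\delta$, for all but at most one value of $s>0$. No finite number suffices
if $\E z^\delta$ is not rational.
\end{itemize}
The matrices $C_n$ are defined by an explicit recursion. For Poisson input all
buffer sizes up to $B$ take $O(B^2)$ operations, as does the recursion for the
resolvent sequence in \cite{KKV}. If the input has infinitely many phases, the
entries of $C_n$ are kernels and $C_n^{-1}$ is a convergent Neumann series.
We obtain the stationary law only for irreducible BMAP input with
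$\E\eta<\infty$, and we do not revisit the diffusion limits of \cite{KKV}.

For general $\delta$ the exit problem was reduced to one-boundary functionals in
\cite{KK08}, where the resolvent form was reached in the geometric case.
Similarly, Theorem 3(i) of \cite{KKV} reduces the reflected problem to the exit
problem, but evaluates the result only for geometric $\delta$. The dual system is
treated in \cite{KK10}, again with a geometric law. For service one at a time,
transient characteristics of finite BMAP queues were found by Chydzinski
\cite{Ch07,Ch12}. Finite-capacity workload models with jumps in one direction
are solved by scale functions; see \cite{DGM} and, for Markov additive input,
\cite{IP} and the recent paper \cite{MRS}. Finite bulk queues with variable server
capacity go back at least to \cite{BT}. Their stationary distributions are
computed from the linear equations of an embedded chain in \cite{CCK,BSG}. We know
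of no earlier resolvent formulae for the three transient characteristics with a
general law of $\delta$.

The algebraic tools are classical. Our recursion is of Schur--Szeg\H o--Levinson
type; for the non-Hermitian quasi-Toeplitz matrices that occur here, see Bistritz
and Kailath \cite{BK}. Formula (\ref{Gam}) is an analogue of the inversion
formulae of Gohberg, Semencul and Heinig \cite{GS,GH}. Polynomials attached to
Toeplitz forms were applied to random walks in an interval by Spitzer and Stone
\cite{SS} and Baxter \cite{Ba}, and Ackroyd \cite{Ac} used Levinson's method to
compute stationary finite-buffer distributions. What makes these tools work here
is to follow the process both before and after each negative jump. The
differences of the exit and passage transforms then solve one boundary problem,
for the stopped and the reflected process alike. The regeneration arguments of
Sections 3 and 4 follow \cite{KKV}.

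Section 1 defines the process and its resolvent sequences. Section 2 treats the
exit from an interval, and Section 3 the reflected process. Section 4 contains
the applications to the queue, and ends with the rational and geometric cases.

\section{Definitions and auxiliary results}

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb Z^+=\{0,1,\dots\}$ and
$\overline{0,n}=\{0,\dots,n\}$. Let $\mathcal E$ be a Polish space. Let
$\{\pi(t),J(t)\}_{t\ge0}\in\mathbb Z^+\times\mathcal E$ be a right-continuous
strong Markov process, homogeneous in its first component, with $\pi$
non-decreasing and $\pi(0)=0$. We call $\pi$ the input and $J$ its phase.
If $\mathcal E$ is a point, we take $\pi$ to be compound Poisson with intensity
$\mu>0$ and jumps $\varkappa\in\mathbb N$. A BMAP has finite $\mathcal E$ and rate
matrices $K_0,K_1,\dots$, where $K_i$ corresponds to the arrival of $i$ customers.
The Poisson case is $K_0=-\mu$, $K_i=\mu\PP[\varkappa=i]$. For a batch renewal
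input, $J(t)$ is the time since the last arrival.

Let $\eta\in(0,\infty)$ and $\delta\in\mathbb N$ have arbitrary laws, and put
$p_j=\PP[\delta=j]$, $p(z)=\E z^\delta$. For $x\ge0$ with $\PP[\eta>x]>0$, let
$\eta_x$ have the law of $\eta-x$ given $\eta>x$. Take copies $\eta_n'$,
$\delta_n'$ of $\eta$, $\delta$. All these variables and the input are
independent. Define the renewal instants and the process
$$
 \eta_n(x)=\eta_x+\eta'_1+\dots+\eta'_{n-1},\qquad
 D_x(t)=\pi(t)-\sum_{n\in\mathbb N}\delta_n'\ind_{\{\eta_n(x)\le t\}} .
$$
If two jumps coincide, the positive one is made first, and the intermediate
position counts as visited. We also admit the symbol $x=*$, with $\eta_*=0$.
Thus $D_*$ starts from $0$ with an immediate negative jump. A star never denotes
an adjoint.

Transforms record the phase. For a stopping time $\tau$, the expression
$\E[e^{-s\tau}Y]$ stands for the kernel
$\E_\varepsilon[e^{-s\tau}Y;\tau<\infty,J(\tau)\in d\varepsilon']$ on
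$\mathcal E$. Likewise, the probability of a state of the process at time $t$
records $J(t)$. Bounded kernels form a Banach algebra with unit $I$ and norm
$\|K\|=\sup_\varepsilon|K|(\varepsilon,\mathcal E)$. For Poisson input they are
just numbers.

The argument $s$ is suppressed. Throughout, either $s>0$, or $s=0$ and the
following condition holds.
\begin{itemize}
\item[(F)] The input is a BMAP with irreducible phase process and non-zero arrival
rate, and $\E\eta<\infty$.
\end{itemize}
For $i\in\mathbb Z^+$ and $|\theta|\le1$ put
\begin{align*}
 &f_i(x)=\E[e^{-s\eta_x};\pi(\eta_x)=i],\qquad
 \Phi_x(\theta)=\sum_{i\ge0}\theta^if_i(x),\qquad \tilde f_x=\Phi_x(1),\\
 &g_i(x)=\int_0^\infty e^{-st}\,\PP[\eta_x>t]\,\PP[\pi(t)=i]\,dt,
\end{align*}
and $g_i(x)=0$ for $i<0$. In these symbols we omit $x$ when $x=0$. Note that
$\Phi_*=I$. For a BMAP, with $K(\theta)=\sum\theta^iK_i$ and $|\theta|<1$,
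$$
 \Phi_x(\theta)=\E e^{-\eta_x(sI-K(\theta))},\qquad
 \sum_i\theta^ig_i(x)=(I-\Phi_x(\theta))(sI-K(\theta))^{-1}.
$$
We have
\begin{equation}\label{contr}
 \|f_0+\dots+f_n\|<1,\qquad n\in\mathbb Z^+ .
\end{equation}
For $s>0$ this is clear. Under (F) it holds because
$\PP_\varepsilon[\pi(t)>n,J(t)=\varepsilon']>0$ for all $t>0$ and all phases
$\varepsilon,\varepsilon'$.

Let $w_k=\binom{u_k}{v_k}$, $k\in\overline{0,n}$, be columns of two kernels.
Define their \emph{defects} on $\overline{0,n}$ by
\begin{equation}\label{def}
 \varphi_k=u_k-\sum_{i=0}^kf_iv_{k-i},\qquad
 \psi_k=v_k-\sum_{j=1}^{n-k}p_ju_{k+j},\qquad k\in\overline{0,n}.
\end{equation}

\begin{lemma}\label{l1}
There is exactly one sequence with prescribed defects. It is non-negative if
the defects are non-negative.
\end{lemma}

\begin{proof}
Write (\ref{def}) as $u=Fv+\varphi$, $v=Pu+\psi$. In the norm $\max_k\|\cdot\|$
we have $\|P\|\le1$, and $\|F\|<1$ by (\ref{contr}). Hence the only solution is
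$u=\sum_{j\ge0}(FP)^j(\varphi+F\psi)$, $v=Pu+\psi$.
\end{proof}

We now introduce the main object. Put $\Theta={\rm diag}(\theta I,I)$ and
\begin{equation}\label{prod}
 C_n=\begin{pmatrix}I&-\alpha_n\\-\beta_n&I\end{pmatrix},\qquad
 \W_n(\theta)=C_0^{-1}\Theta\,C_1^{-1}\cdots\Theta\,C_n^{-1}
 =\sum_{k=0}^n\theta^kW_{n,k}.
\end{equation}
Here $\alpha_0=f_0$, $\beta_0=0$, and for $n\in\mathbb N$
\begin{equation}\label{ab}
 \alpha_n=\sum_{i=1}^nf_iY^*_{n-1,n-i},\quad
 \beta_n=\sum_{j=1}^np_jX_{n-1,j-1},\quad\text{where }
 W_{n,k}=\begin{pmatrix}X_{n,k}&Y_{n,k}\\X^*_{n,k}&Y^*_{n,k}\end{pmatrix}.
\end{equation}

\begin{lemma}\label{l2}
For every $n\in\mathbb Z^+$:
\begin{itemize}
\item[{\rm(i)}] $C_n$ is invertible, its inverse is the sum of its Neumann series,
and the entries of $W_{n,k}$ are non-negative;
\item[{\rm(ii)}] a sequence $w$ on $\overline{0,n}$ has $\varphi_k=0$ for $k<n$
and $\psi_k=0$ for $k>0$ if and only if $w_k=W_{n,k}c$ for some column $c$.
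In that case $c=\binom{\varphi_n}{\psi_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{l1} gives non-negative matrices $\widetilde W_{n,k}$ whose first column
has the single non-zero defect $\varphi_n=I$ and whose second column has the
single non-zero defect $\psi_0=I$. By uniqueness, (ii) holds with $\widetilde W$ in
place of $W$. We prove (i) and $\widetilde W=W$ by induction. For $n=0$ both
matrices equal $\left(\begin{smallmatrix}I&f_0\\0&I\end{smallmatrix}\right)$.

Let $n\ge1$, and compute the defects on $\overline{0,n}$ of the coefficients of
$\W_{n-1}(\theta)\Theta$. The first column is that of $\W_{n-1}$ shifted by one
place, with a zero at $k=0$. Its only non-zero defects are $\varphi_n=I$ and
$\psi_0=-\beta_n$. The second column is that of $\W_{n-1}$ with a zero added at
$k=n$. Its only non-zero defects are $\varphi_n=-\alpha_n$ and $\psi_0=I$.
Therefore
\begin{equation}\label{step}
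 \W_{n-1}(\theta)\Theta=\sum_{k=0}^n\theta^k\widetilde W_{n,k}\,C_n .
\end{equation}

It remains to invert $C_n$. Let $\mathbb I={\rm diag}(I,I)$ and
$\mathcal N=\mathbb I-C_n\ge0$. Let $\mathcal G\ge0$ consist of the first row of
$\widetilde W_{n,n}$ and the second row of $\widetilde W_{n,0}$. By (\ref{step})
and (\ref{def}),
$$
 \mathcal GC_n={\rm diag}(X_{n-1,n-1},Y^*_{n-1,0})\ge\mathbb I .
$$
Thus $\mathcal G\ge\mathbb I+\mathcal G\mathcal N$, and by iteration
$\mathcal G\ge\mathbb I+\mathcal N+\dots+\mathcal N^j$ for every $j$. So
$h=\sum_{j\ge0}\mathcal N^j1$ is a bounded function on two copies of $\mathcal E$.
It satisfies $h\ge1$ and $\mathcal Nh=h-1\le(1-\|h\|^{-1})h$. Hence
$\|\mathcal N^j\|\le\|h\|(1-\|h\|^{-1})^j$, and $C_n^{-1}=\sum_j\mathcal N^j$.
Now (\ref{step}) gives $\widetilde W_{n,k}=W_{n,k}$.
\end{proof}

For $\theta\ne0$ the inverse of (\ref{prod}) is the explicit product
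$\W_n(\theta)^{-1}=C_n\Theta^{-1}\cdots C_1\Theta^{-1}C_0$. The
\emph{resolvent sequences} of order $n$ are the rows $Q_{n,k}(x)$ and the columns
$R_{n,l}$, $k,l\in\overline{0,n}$, defined by
\begin{equation}\label{res}
 Q_{n,k}(x)=\sum_{i=0}^kf_i(x)\big(X^*_{n,k-i},\,Y^*_{n,k-i}\big),\qquad
 \sum_{l=0}^n\zeta^lR_{n,l}=-\W_n(1/\zeta)^{-1}\binom I0 .
\end{equation}
So $Q_{n,k}(*)$ is the second row of $W_{n,k}$. By Lemma \ref{l2}, $Q_{n,k}(0)$ is
its first row when $k<n$.

\begin{remark}\label{rschur}\rm
For Poisson input, $\alpha_n$ and $\beta_n$ come from Schur's algorithm applied
to the pair $\Phi^{[0]}=\Phi$, $p^{[0]}=p$. Namely, $\alpha_n=\Phi^{[n]}(0)$,
$\beta_n=p^{[n]}(0)$ and
$$
 \Phi^{[n+1]}(\theta)=\frac{\Phi^{[n]}(\theta)-\alpha_n}
 {\theta(1-\beta_n\Phi^{[n]}(\theta))},\qquad
 p^{[n+1]}(z)=\frac{p^{[n]}(z)-\beta_n}{z(1-\alpha_np^{[n]}(z))}.
$$
Indeed, the defects found above show that
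$(1,-\Phi(\theta))\W_{n-1}\Theta=\theta^n[(1,-\alpha_n)+O(\theta)]$ and
$(-p(1/\theta),1)\W_{n-1}\Theta=(-\beta_n,1)+O(1/\theta)$. Multiplication by
$C_n^{-1}\Theta$ changes the ratio of the entries of each row as displayed. Also
$\det\W_n(\theta)=\theta^n\det\W_n(1)$, so that
$R_{n,l}=(-Y^*_{n,n-l},X^*_{n,n-l})^{\top}/\det\W_n(1)$.
\end{remark}

\section{Two-boundary problems for the process $\{D_x(t)\}_{t\ge0}$}

Fix $B\in\mathbb Z^+$, $k\in\overline{0,B}$ and $r=B-k$. Let $\chi$ be the first
exit time of $D_x$ from $[-r,k]$. Denote by $\mathfrak A^k$ and $\mathfrak A_r$ the
events of exit through the upper and the lower boundary, and by $T\in\mathbb N$ the
overshoot. Let $\sigma$ be the first renewal instant not earlier than $\chi$, and
$$
 \Lambda(t)=\max\Big\{0,\sup_{[0,t]}D_x(\cdot)-k\Big\}.
$$
The symbols $\W$, $W_k$, $Q_k(x)$, $R_l$ without an order refer to $n=B+1$. Put
$$
 M_k(x,\theta)=\sum_{i=0}^k\theta^{i-k}Q_i(x).
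$$

\begin{lemma}\label{l3}
Let a bounded sequence $w_k=\binom{u_k}{v_k}$, $k\in\mathbb Z$, satisfy
\begin{equation}\label{harm}
 u_k=\sum_{i\ge0}f_iv_{k-i}\quad(k\le B),\qquad
 v_k=\sum_{j\ge1}p_ju_{k+j}\quad(k\ge0).
\end{equation}
Suppose that for some $\theta\ne0$ the differences $w_k'=w_k-\theta^{-1}w_{k-1}$
vanish outside $\overline{0,B+1}$. Then for $k\in\overline{0,B}$
$$
 \sum_{i\ge0}f_i(x)v_{k-i}=\sum_{i\ge0}f_i(x)\theta^{i-k-1}v_{-1}
 +M_k(x,\theta)\W(\theta)^{-1}\big(\theta^{B+1}w_{B+1}-\theta^{-1}w_{-1}\big).
$$
\end{lemma}

\begin{proof}
The sequence $w'$ satisfies the first equation of (\ref{harm}) for $k\le B$ and
the second for $k\ge1$. As it vanishes outside $\overline{0,B+1}$,
Lemma \ref{l2} gives $w'_k=W_kc$. Multiply by $\theta^k$ and sum over
$\overline{0,B+1}$. The sum telescopes, and
$\W(\theta)c=\theta^{B+1}w_{B+1}-\theta^{-1}w_{-1}$. Moreover,
$$
 v_l=\theta^{-l-1}v_{-1}+\sum_{0\le j\le l}\theta^{j-l}Q_j(*)c
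$$
for all $l\le B$, negative $l$ included. Convolve this with $f_i(x)$ and use
(\ref{res}).
\end{proof}

\begin{theorem}\label{texit}
Let $\delta\in\mathbb N$ have an arbitrary law, and let $0<|z|,|y|\le1$. Then
\begin{itemize}
\item[{\rm(i)}] the transform $V_k(x,z)=\E[e^{-s\chi}z^T;\mathfrak A_r]$ equals
\begin{equation}\label{V}
 V_k(x,z)=z^{-B}M_k(x,1/z)\,\W(1/z)^{-1}\binom{I}{p(z)I};
\end{equation}
\item[{\rm(ii)}] the transform
$a_k(x,y)=\E[e^{-s\sigma}y^{\Lambda(\sigma)};\mathfrak A^k]$ equals
\begin{equation}\label{a}
 a_k(x,y)=y^{-k}\Phi_x(y)-M_k(x,y)\,\W(y)^{-1}\binom{\Phi(y)}{I}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Follow the distance $k-D_x(t)$ to the upper boundary. Between renewal instants it
can only decrease. Hence the upper boundary is crossed in a renewal cycle exactly
when the distance is negative just before the negative jump that ends the cycle.
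At the first crossing that distance is $-\Lambda(\sigma)$. At a lower exit the
distance is $B+T$.

(i) Put $u_k=V_k(0,z)$ and $v_k=V_k(*,z)$ for $k\in\overline{0,B}$. Put $w_k=0$
for $k<0$ and $w_k=z^{k-B}\binom{I}{p(z)I}$ for $k>B$. Conditioning on the input
up to $\eta_x$ gives $V_k(x,z)=\sum_if_i(x)v_{k-i}$. For $x=0$ this is the first
equation of (\ref{harm}), which is trivial for $k<0$. Conditioning on the initial
jump of $D_*$ gives the second equation, which holds for $k>B$ by construction.
Lemma \ref{l3} with $\theta=1/z$ yields (\ref{V}).

(ii) Put $u_k=a_k(0,y)$ and $v_k=a_k(*,y)$ for $k\in\overline{0,B}$. Put
$w_k=y^{-k}\binom{\Phi(y)}{I}$ for $k<0$ and $w_k=0$ for $k>B$. The same
conditioning gives $a_k(x,y)=\sum_if_i(x)v_{k-i}$ and (\ref{harm}).
Lemma \ref{l3} with $\theta=y$ yields (\ref{a}).
\end{proof}

The upper exit itself takes place inside a renewal cycle. To locate it we need the
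discounted number of cycles that start at distance $l\in\overline{0,B}$:
$$
 \Gamma_{k,l}(x)=\sum_{n\in\mathbb N}
 \E\big[e^{-s\eta_n(x)};\ \eta_n(x)<\chi,\ k-D_x(\eta_n(x))=l\big].
$$
The series converges in norm by (\ref{contr}). For $x\ge0$ let $L$ be the age at
time $\chi$ of the cycle in which the upper exit occurs; the first cycle has
initial age $x$. With $\tau^k=\inf\{t:\pi(t)>k\}$, put
$$
 h_k(x,dt,i)=\E\big[e^{-s\tau^k};\ \tau^k\le\eta_x,\ x+\tau^k\in dt,\
 \pi(\tau^k)=k+i\big],\qquad i\in\mathbb N.
$$
This involves only the input and $\eta_x$. For a BMAP,
$h_k(x,\mathbb R_+,i)=\sum_{j=0}^kg_j(x)K_{k-j+i}$.

\begin{theorem}\label{tgreen}
Let $\delta\in\mathbb N$ have an arbitrary law, and let $k,l\in\overline{0,B}$.
Then
\begin{itemize}
\item[{\rm(i)}] for $x\ge0$ and for $x=*$,
\begin{equation}\label{Gam}
 \Gamma_{k,l}(x)=\sum_{i=0}^{\min(k,l)}Q_{k-i}(x)R_{l-i};
\end{equation}
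\item[{\rm(ii)}] for $x\ge0$, the transform
$H_k(x,dt,i)=\E[e^{-s\chi};L\in dt,T=i,\mathfrak A^k]$ equals
\begin{equation}\label{H}
 H_k(x,dt,i)=h_k(x,dt,i)+\sum_{j=0}^B\Gamma_{k,j}(x)h_j(0,dt,i);
\end{equation}
\item[{\rm(iii)}] for $x\ge0$, the position before the exit satisfies
$$
 \int_0^\infty e^{-st}\,\PP[D_x(t)=k-l,\ \chi>t]\,dt
 =g_{k-l}(x)+\sum_{j=l}^B\Gamma_{k,j}(x)g_{j-l}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
For $\zeta\ne0$ put $\gamma_k(x)=\sum_{l=0}^B\zeta^l\Gamma_{k,l}(x)$,
$u_k=\zeta^kI+\gamma_k(0)$ and $v_k=\gamma_k(*)$. Conditioning as before gives
$$
 \gamma_k(x)=\sum_{i=0}^kf_i(x)v_{k-i},\qquad v_k=\sum_{j=1}^{B-k}p_ju_{k+j}.
$$
So the defects of $w$ on $\overline{0,B}$ are $\varphi_k=\zeta^kI$, $\psi_k=0$.
Set $w_{-1}=w_{B+1}=0$, $\psi_{B+1}=0$ and
$$
 w'_k=w_k-\zeta w_{k-1}-\ind_{\{k=0\}}\binom I0,\qquad k\in\overline{0,B+1}.
$$
The defects of $w'$ on $\overline{0,B+1}$ satisfy
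\begin{align*}
 &\varphi_0'=\varphi_0-I=0,\qquad
 \varphi'_k=\varphi_k-\zeta\varphi_{k-1}=0\quad(1\le k\le B),\\
 &\psi'_k=\psi_k-\zeta\psi_{k-1}=0\quad(1\le k\le B+1).
\end{align*}
By Lemma \ref{l2}, $w'_k=W_kc$. Multiplying by $\zeta^{-k}$ and summing, we get
$\W(1/\zeta)c=-\binom I0$, that is, $c=\sum_l\zeta^lR_l$. Since
$v_k=\sum_{i=0}^k\zeta^iv'_{k-i}$,
$$
 \gamma_k(x)=\sum_{i=0}^k\zeta^iQ_{k-i}(x)\sum_{l=0}^{B+1}\zeta^lR_l .
$$
The coefficient of $\zeta^l$ is (\ref{Gam}).

For (ii) and (iii), split according to the renewal cycle that contains $\chi$,
respectively $t$. The first cycle gives the first term. For every later cycle apply
the Markov property at its start, and sum over the cycles and the starting
distance $j$.
\end{proof}

\section{Reflection at the upper boundary}

For $r\in\overline{0,B}$ and $k=B-r$, the process started at $r$ and reflected at
$B$ is
$$
 \overline D^B_r(x,t)=r+D_x(t)-\Lambda(t).
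$$
It agrees with $r+D_x$ before time $\chi$. On $\mathfrak A^k$ it is at $B$ just
before the negative jump made at time $\sigma$. From then on it is a copy of the
reflected process with $k=0$, $x=*$ and initial phase $J(\sigma)$.

We shall need the bound
\begin{equation}\label{astar}
 \|a_0(*,y)\|\le\|a_0(*,1)\|<1,\qquad 0<|y|\le1 .
\end{equation}
For $s>0$ it holds because $\sigma\ge\eta_1'$ on $\mathfrak A^0$. Under (F), from
every phase there is a positive probability of no input up to the $(B+1)$-st
negative jump, and then the exit is through the lower boundary.

\subsection{First passage below zero}

Let $\overline\tau=\inf\{t:\overline D^B_r(x,t)<0\}$ and
$\overline T=-\overline D_r^B(x,\overline\tau)$. The transform of $\overline\tau$
alone is simplest in terms of the order $n=B$. Put
\begin{equation}\label{Sig}
 \binom{\Sigma}{\Sigma^*}=\W_B(1)\binom I0,\qquad
 S_j(x)=\sum_{i=0}^jQ_{B,i}(x)\binom I0,\qquad S_{-1}(x)=0 .
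\end{equation}

\begin{theorem}\label{trefl}
Let $\delta\in\mathbb N$ have an arbitrary law. Then
\begin{itemize}
\item[{\rm(i)}] for $0<|z|,|y|\le1$,
\begin{equation}\label{joint}
 \E\big[e^{-s\overline\tau}z^{\overline T}y^{\Lambda(\overline\tau)}\big]
 =V_k(x,z)+a_k(x,y)\big[I-a_0(*,y)\big]^{-1}V_0(*,z),
\end{equation}
with $V$ and $a$ given by {\rm(\ref{V})} and {\rm(\ref{a})};
\item[{\rm(ii)}] for $s>0$, the kernel $\Sigma-\tilde f\Sigma^*$ is invertible and
\begin{equation}\label{tau}
 \E e^{-s\overline\tau}=\tilde f_x-\big[\tilde f_x\Sigma^*-S_{k-1}(x)\big]
 (\Sigma-\tilde f\Sigma^*)^{-1}(I-\tilde f);
\end{equation}
\item[{\rm(iii)}] for compound Poisson input with $\E\eta<\infty$,
\begin{equation}\label{mean}
 \E\overline\tau=\E\eta_x+\E\eta\,\frac{\Sigma^*-S_{k-1}(x)}{\Sigma-\Sigma^*},
 \qquad \Sigma-\Sigma^*=\sum_{i=0}^B\PP[\delta>i]X_{B,i}>0,
\end{equation}
where all sequences are taken at $s=0$.
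\end{itemize}
\end{theorem}

\begin{proof}
(i) Call the left-hand side $\overline v_k(x)$. The Markov property at $\sigma$
gives $\overline v_k(x)=V_k(x,z)+a_k(x,y)\overline v_0(*)$. Take $k=0$, $x=*$ and
use (\ref{astar}) to find $\overline v_0(*)$.

(ii) For $k\in\overline{0,B}$ let $u_k$ and $v_k$ be the values of
$\E e^{-s\overline\tau}$ at $x=0$ and $x=*$. Put $u_k=v_k=I$ for $k>B$. With
$l^+=\max(l,0)$ we have
\begin{equation}\label{first}
 \E e^{-s\overline\tau}=\sum_{i\ge0}f_i(x)v_{(k-i)^+},
\end{equation}
and
\begin{equation}\label{rsys}
 u_k=\sum_{i\ge0}f_iv_{(k-i)^+}\quad(0\le k\le B),\qquad
 v_k=\sum_{j\ge1}p_ju_{k+j}\quad(k\ge0).
\end{equation}
Let $w'_k=w_{k+1}-w_k$, which vanishes for $k>B$. Subtracting consecutive
equations removes the reflection:
$$
 u'_k=\sum_{i=0}^kf_iv'_{k-i}\quad(0\le k<B),\qquad
 v'_k=\sum_{j=1}^{B-k}p_ju'_{k+j}\quad(0\le k\le B).
$$
By Lemma \ref{l2}, $w_k'=W_{B,k}\binom c0$ for a kernel $c$. Summing over
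$\overline{0,B}$ and using $u_0=\tilde fv_0$, we obtain
$$
 I-\tilde fv_0=\Sigma c,\qquad I-v_0=\Sigma^*c .
$$
Hence $\Delta c=I-\tilde f$, where $\Delta=\Sigma-\tilde f\Sigma^*$. As
$\|\tilde f\|<1$, the kernel $\Delta$ has the right inverse
$\Delta'=c(I-\tilde f)^{-1}$.

To see that $\Delta'$ is also a left inverse, put $\hat c=\Delta'\Delta-I$, so that
$\Delta\hat c=0$. Define $\hat w_k=-\sum_{i=k}^BW_{B,i}\binom{\hat c}0$, with
$\hat w_k=0$ for $k>B$. Its differences satisfy the two difference equations above,
and $\hat u_0=\tilde f\hat v_0$. So $\hat w$ satisfies (\ref{rsys}). This gives
$\max\|\hat u_k\|\le\|\tilde f\|\max\|\hat u_k\|$, whence $\hat w=0$. By
Lemma \ref{l2}(ii), $\hat c=0$.

Thus $c=\Delta^{-1}(I-\tilde f)$ and $v_l=I-\Sigma^*c+\sum_{j<l}X^*_{B,j}c$.
Substitution in (\ref{first}) gives (\ref{tau}).

(iii) Summing $X^*_{B,k}=\sum_jp_jX_{B,k+j}$ over $k$ gives the expression for
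$\Sigma-\Sigma^*$. Choose $j$ with $p_j>0$. We have $f_0>0$, $X_{B,B}\ge1$, and
$X_{B,i}\ge f_0p_jX_{B,i+j}$ when $i+j\le B$. Hence the term with $i$ equal to the
remainder of $B$ modulo $j$ is positive. As $s\downarrow0$, the matrices $W_{B,k}$
tend to their values at $s=0$, by monotone convergence in the series of
Lemma \ref{l1}. Now let $s\downarrow0$ in $s^{-1}(1-\E e^{-s\overline\tau})$, using
(\ref{tau}).
\end{proof}

\subsection{Position of the reflected process before the passage}

For $k,l\in\overline{0,B}$ and $x\ge0$ define
$$
 U_{k,l}(x)=\int_0^\infty e^{-st}\,
 \PP\big[\overline D^B_{B-k}(x,t)=B-l,\ \overline\tau>t\big]\,dt .
$$
Put $\overline g_{k,l}(x)=g_{k-l}(x)$ for $l\ge1$, and
$\overline g_{k,0}(x)=\sum_{i\ge k}g_i(x)$.

\begin{theorem}\label{tpos}
For an arbitrary law of $\delta\in\mathbb N$,
\begin{equation}\label{U}
 U_{k,l}(x)=\overline g_{k,l}(x)+\sum_{j=0}^B
 \Big(\Gamma_{k,j}(x)+a_k(x,1)\big[I-a_0(*,1)\big]^{-1}\Gamma_{0,j}(*)\Big)
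 \overline g_{j,l}(0),
\end{equation}
with $a$ and $\Gamma$ given by {\rm(\ref{a})} and {\rm(\ref{Gam})}.
\end{theorem}

\begin{proof}
Within a renewal cycle started at distance $j$ from $B$, the distance after an
input of size $i$ is $(j-i)^+$. So the first cycle contributes
$\overline g_{k,l}(x)$. Each later cycle started at distance $j$ contributes
$\overline g_{j,l}(0)$, discounted to its start.

We count the later cycles that start before $\overline\tau$. Those starting before
$\chi$ have total weight $\Gamma_{k,j}(x)$. The others exist only on
$\mathfrak A^k$, and they belong to the copy of the process that starts at
$\sigma$. Repeating this decomposition, we find that their weight is
$a_k(x,1)\sum_{n\ge0}a_0(*,1)^n\,\Gamma_{0,j}(*)$. The series converges by
(\ref{astar}).
\end{proof}

\section{Applications to the finite-buffer queue}

The system has $B+1$ places, and customers arrive according to $\pi$. Those who do
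not fit are lost. While the system is not empty, services with durations distributed
as $\eta$ follow one another. A service that ends with $r$ customers present removes
$\min(r,\delta)$ of them. An empty system starts a new service at the next arrival.
With compound Poisson input this is the system
${\rm M^{\varkappa}|G^{\delta}|1|B}$ of \cite{KKV}.

Let $d(t)$ be the number of customers. The state $(r,x)$, $r\in\overline{1,B+1}$,
means $r$ customers and a service of age $x$. In this section
$$
 k=B+1-r
$$
is the number of free places. Until the system empties,
$d(t)=1+\overline D^B_{r-1}(x,t)$, and $\Lambda(t)$ is the number of lost
customers. We take $s>0$ unless stated otherwise.

Let $\xi$ be the first jump time of $\pi$. The idle period is described by
$$
 \Omega_0=\int_0^\infty e^{-st}\,\PP[\pi(t)=0]\,dt,\qquad
 \omega_i=\E[e^{-s\xi};\pi(\xi)=i],\quad i\in\mathbb N .
$$
Put $\overline\omega_r=\omega_r$ for $r\le B$ and
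$\overline\omega_{B+1}=\sum_{i>B}\omega_i$. For a BMAP,
$\Omega_0=(sI-K_0)^{-1}$ and $\omega_i=\Omega_0K_i$.

\subsection{The busy period}

Starting from $(r,x)$, let $b$ be the first time the system is empty, and put
$b_r(x)=\E e^{-sb}$. Then $b=\overline\tau$, the number lost in the busy period is
$\Lambda(\overline\tau)$, and the unused capacity of the last service is
$\overline T-1$. Theorem \ref{trefl} therefore gives the following.

\begin{corollary}\label{cbusy}
Let $\eta$ and $\delta$ have arbitrary laws. The joint transform of $b$,
$\overline T$ and the number of lost customers is {\rm(\ref{joint})}, and $b_r(x)$
is given by {\rm(\ref{tau})}. For compound Poisson input,
\begin{equation}\label{busy}
 b_r(x)=\frac{\tilde f_x(\Sigma-\Sigma^*)+(1-\tilde f)S_{B-r}(x)}
 {\Sigma-\tilde f\,\Sigma^*},\qquad r\in\overline{1,B+1},
\end{equation}
and if $\E\eta<\infty$, the mean of $b$ is given by {\rm(\ref{mean})}.
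\end{corollary}

\subsection{The first loss}

Let $\ell$ be the time of the first loss. Put
$$
 l_r(x,i)=\E[e^{-s\ell};\ i\text{ customers are lost at time }\ell],
 \qquad i\in\mathbb N,
$$
for the initial state $(r,x)$, and write $l_0(i)$ for an initially empty system.
Let $H_k(x,i)=H_k(x,\mathbb R_+,i)$.

\begin{corollary}\label{closs}
For arbitrary laws of $\eta$ and $\delta$,
\begin{align*}
 l_0(i)&=\Big[I-\sum_{r=1}^{B+1}\omega_rV_{B+1-r}(0,1)\Big]^{-1}
 \Big[\omega_{B+1+i}+\sum_{r=1}^{B+1}\omega_rH_{B+1-r}(0,i)\Big],\\
 l_r(x,i)&=H_k(x,i)+V_k(x,1)\,l_0(i),
\end{align*}
where $V$ is given by {\rm(\ref{V})} and $H$ by {\rm(\ref{Gam})}, {\rm(\ref{H})}.
\end{corollary}

\begin{proof}
Until a loss occurs or the system empties, $d(t)=r+D_x(t)$. The first of these
events is the exit of $D_x$ from $[1-r,k]$, and at an upper exit exactly $T$
customers are lost. This proves the second formula. Conditioning on the first
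arrival to an empty system gives
$$
 l_0(i)=\omega_{B+1+i}+\sum_{r=1}^{B+1}\omega_rl_r(0,i).
$$
Insert the second formula and solve for $l_0(i)$. The inverse exists because
$\|\sum_r\omega_rV_{B+1-r}(0,1)\|\le\|\tilde f\|<1$.
\end{proof}

\subsection{The number of customers}

Let $\nu_s$ be an independent exponential variable with parameter $s$. Put
$q_{r,x}(u)=\PP[d(\nu_s)=u]$ for the initial state $(r,x)$, and write $q_0(u)$ for
an initially empty system. Define
$$
 \tilde b=\sum_{r=1}^{B+1}\overline\omega_rb_r(0),\qquad
 \Omega_u=\sum_{r=1}^{B+1}\overline\omega_rU_{B+1-r,B+1-u}(0),
 \quad u\in\overline{1,B+1},
$$
with $U$ given by (\ref{U}). Set $U_{k,B+1}(x)=0$.

\begin{theorem}\label{tnum}
For arbitrary laws of $\eta$ and $\delta$, and for $u\in\overline{0,B+1}$,
$$
 q_0(u)=s(I-\tilde b)^{-1}\Omega_u,\qquad
 q_{r,x}(u)=sU_{k,B+1-u}(x)+b_r(x)\,q_0(u).
$$
\end{theorem}

\begin{corollary}\label{cstat}
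Assume {\rm(F)} and take $s=0$, computing $b_r(0)$ from {\rm(\ref{joint})} with
$z=y=1$. Then $\tilde b$ is a stochastic matrix with a unique invariant probability
row $\gamma$. For every initial state,
$$
 \pi_u=\lim_{t\to\infty}\PP[d(t)=u]
 =\frac{\gamma\,\Omega_u\mathbf e}{\sum_{j=0}^{B+1}\gamma\,\Omega_j\mathbf e},
 \qquad u\in\overline{0,B+1},
$$
where the final phase is summed out and $\mathbf e$ is the column of ones. In
particular, for compound Poisson input,
$$
 \pi_0=\left[1+\mu\,\E\eta\;
 \frac{\sum_{i=0}^B\PP[\varkappa>i]X_{B,B-i}}
 {\sum_{i=0}^B\PP[\delta>i]X_{B,i}}\right]^{-1}.
$$
\end{corollary}

\begin{proof}[Proof of Theorem \ref{tnum} and Corollary \ref{cstat}]
Splitting according to whether $\nu_s<b$ gives the formula for $q_{r,x}(u)$. For an
empty system, split in the same way at the end of the first busy period. This gives
$q_0(u)=s\Omega_u+\tilde b\,q_0(u)$, and $\|\tilde b\|\le\|\tilde f\|<1$. The
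theorem follows.

Now assume (F). By Theorem \ref{tpos} with $s=0$, every busy period has finite
mean. So $\tilde b$ is the transition matrix of the phases at the successive
instants when the system empties. Fix a phase $\varepsilon_0$. From every initial
phase, with positive probability the first service ends with a full buffer in phase
$\varepsilon_0$. Hence $\tilde b$ has a strictly positive column. It therefore has
one closed class, which is reached almost surely, and $\gamma$ is unique.

The intervals between emptying instants have finite means. They have absolutely
continuous laws, since each begins with an idle period of a BMAP. The mean time
spent at $u$ in such an interval is $\Omega_u\mathbf e$, as a function of the
initial phase. By the limit theorem for non-lattice semi-regenerative processes
\cite[Section VII.5]{As}, $\PP[d(t)=u]$ tends to the $\gamma$-mean of that time
divided by the $\gamma$-mean length of the interval.

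For Poisson input, $\Omega_0=1/\mu$. By (\ref{mean}), the mean busy period from
$(r,0)$ is $\E\eta\sum_{i=0}^{r-1}X_{B,B-i}/(\Sigma-\Sigma^*)$. Averaging over
$r=\min(\varkappa,B+1)$ gives $\pi_0$.
\end{proof}

\subsection{Rational and geometric laws of $\delta$}

Here the input is compound Poisson and $s>0$ is fixed. If $p$ is rational, write
$p(1/\theta)=A(\theta)/G(\theta)$ with coprime polynomials and $G$ monic. Let
$m=\deg G$ be the degree of $p$. Then $\deg A<m$ and $A(1)=G(1)\ne0$. If $p$ is not
rational, put $m=\infty$. Bounded and discrete phase-type laws have $m<\infty$. The
value $m=1$ corresponds exactly to the geometric laws
$p_j=(1-\lambda)\lambda^{j-1}$, $\lambda\in[0,1)$.

Consider the condition
\begin{itemize}
\item[(R)] $m<\infty$ and $A(0)f_0\ne G(0)$.
\end{itemize}
Since $f_0=\E e^{-(s+\mu)\eta}$ decreases strictly in $s$, for rational $p$ it fails
for at most one $s$. Under (R), define a sequence that does not depend on $B$:
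$$
 \mathcal Q_k(x)=\frac1{2\pi{\rm i}}\oint
 \frac{\Phi_x(\theta)}{A(\theta)\Phi(\theta)-G(\theta)}\,
 \frac{d\theta}{\theta^{k+1}},\qquad k\in\mathbb Z.
$$
The integral is over a small circle around $0$, so $\mathcal Q_k(x)=0$ for $k<0$.

Let $b(k,B)$ denote $b_{B+1-k}(0)$ in the system with $B+1$ places. Let $N$ be the
least number of terms in a representation
\begin{equation}\label{sep}
 b(k,B)=\sum_{j=1}^N\xi_j(k)\,\zeta_j(B)\qquad\text{for all }0\le k\le B<\infty,
\end{equation}
and put $N=\infty$ if there is no such representation.

\begin{theorem}\label{trat}
Let the input be compound Poisson and $s>0$. Then
\begin{itemize}
\item[{\rm(i)}] under {\rm(R)} and for $n>m$, the rows $u_k$, $v_k$ of $W_{n,k}$ are
\begin{equation}\label{rat}
\begin{split}
 &v_k=\sum_{j=0}^m\mathcal Q_{k-j}(*)c_j\quad(k<n),\qquad v_n=0,\\
 &u_k=\sum_{i=0}^kf_iv_{k-i}+\ind_{\{k=n\}}(1,0).
\end{split}
\end{equation}
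Here $c_m=(0,-1)$. The rows $c_0,\dots,c_{m-1}$ are the unique solution of the $m$
linear equations which state that $\sum_k\theta^k(A(\theta)u_k-G(\theta)v_k)$ has
zero coefficients at $\theta^n,\dots,\theta^{n+m-1}$. In particular,
$Q_{n,k}(x)=\sum_{j=0}^m\mathcal Q_{k-j}(x)c_j$ for $k<n$;
\item[{\rm(ii)}] always $N\ge m$, and under {\rm(R)} $N=m$. In particular, $N=1$
if and only if $\delta$ is geometric.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $u(\theta)=\sum_{k=0}^n\theta^ku_k$, and likewise $v(\theta)$. The
conditions $\psi_k=0$ for $k>0$ say that $v-\psi_0$ is the polynomial part of
$p(1/\theta)u(\theta)$, that is, the quotient of $Au$ by $G$. Equivalently,
$c=Au-Gv$ has degree at most $m$, with $c_m=-\psi_0$. The conditions $\varphi_k=0$
for $k<n$ say that $u\equiv\Phi v\pmod{\theta^n}$. Together they give
\begin{equation}\label{cong}
 v\equiv c/(A\Phi-G)\pmod{\theta^n}.
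\end{equation}
For the rows of $W_{n,k}$ we have $\varphi_n=(1,0)$, $\psi_0=(0,1)$ and
$v_n=\psi_n=0$. So (\ref{rat}) and the $m$ equations hold.

Conversely, take any solution of the $m$ equations and define $u,v$ by
(\ref{rat}). Then $Au-Gv$ is congruent to $c$ modulo $\theta^n$ and has degree less
than $n+m$. The equations and $n>m$ force $Au-Gv=c$. Thus $u,v$ have the same
defects as $W_{n,k}$. By Lemma \ref{l1} they are determined uniquely, and so is $c$.

(ii) Assume (R), and apply (\ref{cong}) to the first column of $\W_B$. This step
does not need $B>m$. Here $\psi_0=0$, so $c$ is a scalar polynomial of degree less
than $m$. Setting $\theta=1$ in $c=Au-Gv$ gives $\Sigma-\Sigma^*=c(1)/G(1)$. Hence
(\ref{busy}) becomes
\begin{equation}\label{busyrat}
 b_{B+1-k}(x)=\sum_{j=0}^{m-1}
 \Big[\frac{\tilde f_x}{G(1)}+(1-\tilde f)\sum_{i<k-j}\mathcal Q_i(x)\Big]
 \frac{c_j}{\Sigma-\tilde f\Sigma^*}.
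\end{equation}
The brackets do not depend on $B$, and the last factors do not depend on $k$.
So $N\le m$.

Now let $\delta$ be arbitrary and suppose that (\ref{sep}) holds with $N<\infty$.
Fix $n$. For $B\ge n$ let $u^B,v^B$ be the sequences in (\ref{rsys}); thus
$u_k^B=b(k,B)$ for $k\le B$ and $u^B_k=1$ for $k>B$. By (\ref{sep}), the vectors
$(u_k^B)_{k\le n}$, $B\ge n$, span a space of dimension at most $N$. The first
$n+1$ equations of (\ref{rsys}) form a triangular system for $(v_k^B)_{k\le n}$,
with non-zero diagonal $\tilde f,f_0,\dots,f_0$. Therefore the vector
$$
 t^B_k=v_k^B-\sum_{l=k+1}^np_{l-k}u^B_l=\sum_{l>n}p_{l-k}u_l^B,
 \qquad k\in\overline{0,n},
$$
is the image of $(u^B_k)_{k\le n}$ under a linear map that does not depend on $B$.
The vectors $t^B$, $B\ge n$, thus span a space $\mathcal L$ of dimension at most
$N$. We have
$$
 t^n-t^B=\sum_{l=n+1}^B(1-u_l^B)\,(p_{l-k})_{k\le n},\qquad
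 1-u_B^B\ge1-\tilde f>0 .
$$
By induction on $B$, all the vectors $(p_{l-k})_{k\le n}$, $l>n$, lie in
$\mathcal L$. Up to the order of coordinates, they are the columns of the first
$n+1$ rows of the Hankel matrix $(p_{i+j+1})_{i,j\ge0}$. As $n$ is arbitrary, this
matrix has rank at most $N$. By Kronecker's theorem \cite[Chapter XV]{Ga}, its rank
is finite exactly when $\sum_{j\ge1}p_j\theta^{-j}$ is rational, and it then equals
the degree of that function. Hence $m\le N$.

Finally, a geometric law has $A=1-\lambda$ and $G=\theta-\lambda$, so it satisfies
(R) for every $s>0$.
\end{proof}

\begin{remark}\rm
For geometric $\delta$, the sequence $Q^s_k(x)=(1-\lambda)\mathcal Q_k(x)$ is the
resolvent sequence of \cite{KKV}. Let $B\ge1$. By (\ref{cong}) and
$c_0=(1-\lambda)(\Sigma-\Sigma^*)$, we have $X_{B,i}=(\Sigma-\Sigma^*)Q_i^s(0)$ for
$i<B$. From $(1-\lambda)X_{B,B}=X^*_{B,B-1}$ we also get
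$$
 \frac{X_{B,B}}{\Sigma-\Sigma^*}=\mathcal Q_{B-1}(*)
 =\sum_{j\ge0}\lambda^jQ^s_{B+j}(0).
$$
The last sum telescopes, because
$Q_i^s(0)=\mathcal Q_{i-1}(*)-\lambda\mathcal Q_i(*)$ for $i\ge1$ and the
generating series have radius of convergence greater than $\lambda$
\cite[Lemma 1]{KKV}. Thus (\ref{busyrat}) reduces to
$$
 b_r(x)=\frac{\tilde f_x+(1-\tilde f)\sum_{i=0}^{B-r}Q^s_i(x)}
 {\tilde f+(1-\tilde f)\,\E\sum_{i=0}^{\delta+B-1}Q^s_i(0)},
$$
which is Corollary 1 of \cite{KKV}. By Theorem \ref{trat}(ii), no other law of
$\delta$ admits a formula of this shape.
\end{remark}

\end{document}
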